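\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\CM}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{An exact criterion for injectivity of Bures--Wasserstein barycentres under Cameron--Martin bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{zemel2023} showed that the Bures--Wasserstein barycentre of injective covariance operators can have a kernel. We determine exactly when this is ruled out by a pair of bounds on Cameron--Martin spaces: an upper bound for the mean covariance, and a lower bound that holds with positive probability. The criterion is the divergence of an explicit integral. It yields injectivity for finitely many Gaussian fields of Sobolev type on a bounded domain with the cone property, whatever their orders and boundary conditions. For diagonal bounds with nonincreasing eigenvalues it becomes a series test. With eigenvalues $k^{-a}$ and $k^{-a}\log^pk$, injectivity is guaranteed if and only if $p\le4$.
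\end{abstract}

\section{Introduction}
The Wasserstein barycentre of \citet{agueh2011} is the Fr\'echet mean of a collection of probability measures in the metric of optimal transport. On $\R^d$ it inherits regularity from a single input. For centred Gaussian measures, which we identify with their covariances, it is called the Bures--Wasserstein barycentre, and one nonsingular input is enough to make it nonsingular.

In functional data analysis the covariances are operators on a Hilbert space, and the corresponding property is injectivity. From an injective covariance there is an optimal map to every other covariance \citep{cuesta1996}, so that any observation, in the sample or not, can be lifted to the tangent space. \citet[Conjecture 17]{masarotto2019} conjectured that injective inputs always have an injective barycentre. The maps from the barycentre to the finitely many inputs themselves turned out to exist in any case \citep{masarotto2022}, but the conjecture was disproved by \citet{zemel2023}, using a shift operator. A closely related question for Bures geodesics is discussed by \citet{alberti2020} under the name of intermediate faithfulness.

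The counterexample raises the question of which statistical models do satisfy the conjecture. We know of two positive results in infinite dimensions. One is for commuting covariances. The other is due to \citet[Assumption B(2) and Proposition 2]{santoro2023}, who need injectivity for their large sample theory. They assume that almost all realisations of the random covariance have the same Cameron--Martin space, together with a moment condition. Neither result covers even the collection formed by Brownian motion, the Brownian bridge and the Ornstein--Uhlenbeck process.

This paper answers the question for all models that are specified by two bounds $A\le R$, in the following sense: the mean covariance is dominated by a multiple of $R$, and with positive probability the covariance dominates a multiple of $A$. The bounds are arbitrary injective covariances and need not commute. Theorem~\ref{thm:main} identifies, by an integral test, exactly which vectors can lie in the kernel of a barycentre in such a model. As a consequence, the conjecture holds for all finite collections of Brownian motions, bridges, integrated Brownian motions and Mat\'ern processes (Corollary~\ref{cor:sobolev}). If $A$ and $R$ are diagonal in the same basis, with nonincreasing eigenvalues $\alpha_k$ and $\beta_k$, then the conjecture holds throughout the model if and only if
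\begin{equation}\label{eq:series}
\sum_{k=1}^\infty\frac{\alpha_k^{1/4}-\alpha_{k+1}^{1/4}}{\beta_{k+1}^{1/4}}=\infty
\end{equation}
(Theorem~\ref{thm:series}). When this series converges and $\inf_k\alpha_{k+1}/\alpha_k>0$, there are two covariances between $A$ and $R$ whose Cameron--Martin spaces alone force the barycentre to have an infinite-dimensional kernel (Theorem~\ref{thm:forced}).

The tools are classical: the geometric mean of quadratic forms \citep{pusz1975}, Peetre's $K$-functional \citep[see][]{bergh1976}, and shorted operators \citep{anderson1975}, which were applied to Gaussian transport by \citet{yun2025}. Condition \eqref{eq:series} is an analogue of Carleman's condition in the moment problem \citep[see][]{akhiezer1965}.

\medskip
\textbf{Notation}. Throughout, $H$ is a real separable Hilbert space of infinite dimension, $\I$ is the identity, and $(x\otimes y)z=\ip yzx$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_1$. A covariance is a nonnegative self-adjoint trace-class operator. The Cameron--Martin space of $X=LL^*$ is $\CM_X=\ran L=\ran X^{1/2}$, with norm $\|z\|_X=\min\{\|\xi\|:L\xi=z\}$. By the lemma of \citet{douglas1966}, $\CM_X\subseteq\CM_Y$ if and only if $X\le CY$ for some $C$, and then $\|z\|_Y^2\le C\|z\|_X^2$. For $X=L_1L_1^*$ and $Y=L_2L_2^*$ the Bures--Wasserstein distance $\Pi$ is given by
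\[
\Pi^2(X,Y)=\tr X+\tr Y-2\Phi(X,Y),\qquad \Phi(X,Y)=\tr(Y^{1/2}XY^{1/2})^{1/2}=\|L_1^*L_2\|_1 .
\]
Random covariances $S$ are assumed to satisfy $\E\tr S<\infty$; a finite weighted collection is a special case. A barycentre of $S$ is a minimiser of $\Psi=\E\,\Pi^2(\cdot,S)$. It exists, and it is unique if $S$ is injective with positive probability \citep[Theorem 1]{santoro2023}.

\section{An integral test for the injectivity conjecture}
Let $A\le R$ be injective covariances. We say that a random covariance $S$ is \emph{of type $(A,R)$} if
\[
\CM_{\E S}\subseteq\CM_R\qquad\text{and}\qquad\PP(\CM_A\subseteq\CM_S)>0 .
\]
Equivalently, $\E S\le CR$ and $\PP(S\ge cA)>0$ for some constants $c,C>0$. For $v\ne0$ and $t>0$ put
\[
K(t,v)=\min_{z\in\CM_A}\Big\{\|R^{1/2}(v-z)\|^2+t^2\|z\|_A^2\Big\},\qquad W(v)=\int_0^1\frac{\mathrm dt}{K(t,v)} .
\]
The function $K(\cdot,v)$ is positive and nondecreasing, so finiteness of $W(v)$ depends only on its behaviour near zero.

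\begin{thm}\label{thm:main}
Let $A\le R$ be injective covariances and let $v\ne0$.
\begin{enumerate}[(i)]
\item If $W(v)=\infty$, then $\Sigma v\ne0$ for the barycentre $\Sigma$ of every random covariance of type $(A,R)$.
\item If $W(v)<\infty$, then there are injective covariances $S_2,S_3$, with Cameron--Martin spaces contained in $\CM_R$, such that $v$ spans the kernel of the equally weighted barycentre of $A,S_2,S_3$.
\end{enumerate}
In particular, the injectivity conjecture holds for all collections of type $(A,R)$ if and only if $W(v)=\infty$ for all $v\ne0$.
\end{thm}

Every collection $S_1,\dots,S_n$ with $S_1$ injective is of type $(S_1,\sum S_i)$, so part (i) can always be tried. The equivalence concerns the model as a whole: a particular collection, such as a commuting one, may have an injective barycentre although the test fails. The setting of \citet{santoro2023} falls under $A=R$, where $K(t,v)\le t\|v\|^2/2$.

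The freedom to take $A\ne R$ accommodates boundary conditions. Let $\Omega\subset\R^d$ be a bounded open set with the cone property. That is, there are finitely many truncated open cones $\Gamma_i$ with vertex $0$ such that each $s\in\Omega$ satisfies $s+\Gamma_i\subseteq\Omega$ for some $i$. Bounded Lipschitz domains have this property. Write $H^a(\Omega)$ for the space of restrictions of $H^a(\R^d)$ to $\Omega$, with the quotient norm, and $\widetilde H^a(\Omega)$ for the closure of $C_c^\infty(\Omega)$ in $H^a(\R^d)$.

\begin{cor}\label{cor:sobolev}
Let $H=L^2(\Omega)$ with $\Omega$ as above, and let $a>d/2$. If $\CM_{\E S}\subseteq H^a(\Omega)$ and $\widetilde H^a(\Omega)\subseteq\CM_S$ with positive probability, then the barycentre of $S$ is injective. In particular, $S_1,\dots,S_n$ have an injective barycentre, for all positive weights, whenever
\[
\widetilde H^{a_i}(\Omega)\subseteq\CM_{S_i}\subseteq H^{a_i}(\Omega)\qquad\text{for some }a_1,\dots,a_n>d/2 .
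\]
\end{cor}

On $(0,1)$ the last condition holds with $a_i=1$ for Brownian motion, the Brownian bridge and the Ornstein--Uhlenbeck process, and with $a_i=m+1$ for $m$ times integrated Brownian motion. In any dimension it holds with $a_i=\nu+d/2$ for a Mat\'ern field of smoothness $\nu$.

The idea behind Theorem~\ref{thm:main} is that only one candidate for a degenerate barycentre needs to be examined. Among the covariances below $R$ that annihilate $v$ there is a largest one,
\begin{equation}\label{eq:short}
R_v=R-\frac{Rv\otimes Rv}{\ip v{Rv}},\qquad \ip x{R_vx}=\min_{s\in\R}\|R^{1/2}(x+sv)\|^2 ,
\end{equation}
and $W(v)$ decides whether $R_v$ can be transported to $A$ by a bounded nonnegative operator. To compare transport maps that may be unbounded, or may not exist, we work with quadratic forms. For arbitrary covariances $X,Y$ define $q_{X,Y}:H\to[0,\infty]$ by
\[
q_{X,Y}(x)=\frac2\pi\int_0^\infty g_t(x)\,\mathrm dt,\qquad g_t(x)=\sup_{z\in\CM_Y}\big\{2\ip xz-\ip z{Xz}-t^2\|z\|_Y^2\big\}.
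\]
If $Y=LL^*$ and $M=L^*XL$, then substituting $z=L\xi$ and using the spectral theorem gives
\begin{equation}\label{eq:q}
g_t(x)=\ip{L^*x}{(M+t^2\I)^{-1}L^*x},\qquad q_{X,Y}(x)=\|M^{-1/4}L^*x\|^2 .
\end{equation}
Here $M^{-1/4}$ gives the preimage of least norm, and the value is $\infty$ if $L^*x\notin\ran M^{1/4}$. For nonsingular matrices, $q_{X,Y}$ is the quadratic form of the optimal map from $X$ to $Y$. By its definition, $q_{X,Y}$ decreases in $X$ and increases in $Y$. Together with the scaling in \eqref{eq:q}, this shows that
\begin{equation}\label{eq:mono}
X'\le CX,\quad Y'\ge cY\qquad\Longrightarrow\qquad q_{X',Y'}\ge\sqrt{c/C}\;q_{X,Y}.
\end{equation}
In particular $q_{R,A}(x)\le q_{R,R}(x)=\|x\|^2$.

The first inequality in the next lemma is known \citep[see][]{bhatia2019,masarotto2019}. We include a proof that covers singular population barycentres.

\begin{lem}\label{lem:first}
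Every barycentre $\Sigma$ of a random covariance $S$ satisfies $\Sigma\le\E S$ and $\E\,q_{\Sigma,S}(x)\le\|x\|^2$ for all $x\in H$.
\end{lem}
\begin{proof}
Let $U$ be the partial isometry in the polar decomposition of $Z=S^{1/2}\Sigma^{1/2}$. It is measurable, being the strong limit of $Z(Z^*Z+\I/j)^{-1/2}$. Put $L=\E[S^{1/2}U]$. Since $\Phi(\Sigma,S)=\tr(U^*S^{1/2}\Sigma^{1/2})$ and $\Phi(LL^*,S)\ge\tr(U^*S^{1/2}L)$,
\[
\Psi(LL^*)\le\E\tr S-\|L\|_2^2=\Psi(\Sigma)-\|L-\Sigma^{1/2}\|_2^2 .
\]
Hence $L=\Sigma^{1/2}$, and $\ip x{\Sigma x}=\|\E[U^*S^{1/2}x]\|^2\le\E\ip x{Sx}$.

Next, let $M=S^{1/2}\Sigma S^{1/2}$. The identity $\int_0^\infty\log(1+m/t^2)\,\mathrm dt=\pi\sqrt m$ gives
\[
\Phi(\Sigma,S)=\frac1\pi\int_0^\infty\log\det(\I+M/t^2)\,\mathrm dt .
\]
Replacing $\Sigma$ by $\Sigma+\epsilon\,x\otimes x$, with $\epsilon>0$, multiplies the determinant by $1+\epsilon g_t(x)$, where $g_t$ belongs to the pair $(\Sigma,S)$. Therefore
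\[
0\le\frac{\Psi(\Sigma+\epsilon\,x\otimes x)-\Psi(\Sigma)}\epsilon=\|x\|^2-\frac2\pi\,\E\int_0^\infty\frac{\log(1+\epsilon g_t(x))}\epsilon\,\mathrm dt .
\]
Let $\epsilon\downarrow0$ and apply monotone convergence.
\end{proof}

\begin{lem}\label{lem:test}
If $W(v)=\infty$, then $q_{R_v,A}(v)=\infty$. If $W(v)<\infty$, then there is a constant $C$ such that $q_{R_v,A}(x)\le C\|x\|^2$ for all $x$.
\end{lem}
\begin{proof}
Put $M=A^{1/2}RA^{1/2}$, $p=A^{1/2}Rv$ and $\sigma=\ip v{Rv}$. The minimum defining $K(t,v)$ is attained at $z_t=A^{1/2}(M+t^2\I)^{-1}p$, and it equals $\sigma-\ip p{(M+t^2\I)^{-1}p}$. Since $A^{1/2}R_vA^{1/2}=M-p\otimes p/\sigma$, the Sherman--Morrison formula and \eqref{eq:q} give
\begin{equation}\label{eq:rankone}
q_{R_v,A}(x)=q_{R,A}(x)+\frac2\pi\int_0^\infty\frac{\ip x{z_t}^2}{K(t,v)}\,\mathrm dt .
\end{equation}
The first term is at most $\|x\|^2$. To handle the second, let $E_t$ be the spectral projection of $R$ for $[t,\infty)$, and write
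\[
\ip x{z_t-E_tv}=\ip{E_tx}{z_t-v}+\ip{x-E_tx}{z_t}.
\]
As $A\le R$, the right-hand side is bounded in absolute value by
\[
\|R^{-1/2}E_tx\|\cdot\|R^{1/2}(z_t-v)\|+t^{-1}\|R^{1/2}(x-E_tx)\|\cdot t\|z_t\|_A .
\]
By the Cauchy--Schwarz inequality,
\[
\int_0^\infty\frac{\ip x{z_t-E_tv}^2}{K(t,v)}\,\mathrm dt\le\int_0^\infty\Big(\|R^{-1/2}E_tx\|^2+\frac{\|R^{1/2}(x-E_tx)\|^2}{t^2}\Big)\mathrm dt=2\|x\|^2,
\]
because $\int_0^\lambda\lambda^{-1}\mathrm dt+\int_\lambda^\infty\lambda t^{-2}\mathrm dt=2$ for each eigenvalue $\lambda$ of $R$. Thus $\ip x{z_t}$ lies within $\sqrt2\|x\|$ of $\ip x{E_tv}$ in $L^2(\mathrm dt/K(t,v))$. The latter function is bounded by $\|x\|\|v\|$ and vanishes for $t>\|R\|_\infty$. For $x=v$ it tends to $\|v\|^2>0$ as $t\downarrow0$. Both claims now follow from \eqref{eq:rankone}.
\end{proof}

As observed by \citet{zemel2023}, $T\Sigma T$ is injective if $T$ is injective and its range meets $\ker\Sigma$ only at zero. The last lemma produces two such maps with a prescribed sum, by a perturbation that preserves $\CM_R$.

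\begin{lem}\label{lem:split}
Let $G\ge\I$ be bounded and self-adjoint, and let $v\ne0$. There is a bounded self-adjoint $N$ with $N\CM_R\subseteq\CM_R$ such that $G+N$ and $G-N$ are nonnegative and injective, and neither has $v$ in its range.
\end{lem}
\begin{proof}
Let $(e_k)$ be an orthonormal eigenbasis of $R$, and let $\mu=2\|G\|_\infty$. Starting from $N_0=0$, $k_0=0$ and $Q_0=\emptyset$, we construct self-adjoint operators $N_j$ for which $G\pm N_j$ are positive and boundedly invertible, together with indices $k_j$ and finite sets $Q_j\subset H$.

At step $j$ put $\varepsilon=(-1)^j$ and $B=G+\varepsilon N_{j-1}$, so that $B\le2G$. Choose $k_j>k_{j-1}$ and a unit vector $f_j$ such that
\begin{enumerate}[(a)]
\item $|\ip y{f_j}|<2^{-j}/(1+\|y\|)$ for all $y\in Q_{j-1}$;
\item $f_j\otimes f_j-e_{k_j}\otimes e_{k_j}$ has operator norm at most $2^{-j}$, both on $H$ and on $\CM_R$;
\item $\ip{f_j}{B^{-1}v}\ne0$.
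\end{enumerate}
For large $k_j$ the vector $e_{k_j}$ satisfies (a) and (b). If it fails (c), rotate it slightly towards some $e_m$ that is not orthogonal to $B^{-1}v$.

Let $s_*=1/\ip{f_j}{B^{-1}f_j}\le\mu$. For $0<s<s_*$ the operator $B-sf_j\otimes f_j$ is positive and boundedly invertible, and
\[
\ip v{(B-sf_j\otimes f_j)^{-1}v}=\ip v{B^{-1}v}+\frac{s\ip{f_j}{B^{-1}v}^2}{1-s/s_*}.
\]
By (c) we can choose $s=s_j$ so that this is at least $j$. Set $N_j=N_{j-1}-\varepsilon s_jf_j\otimes f_j$. Then $G+\varepsilon N_j=B-s_jf_j\otimes f_j$ and $G-\varepsilon N_j\ge G-\varepsilon N_{j-1}$, so the induction can continue. Form $Q_j$ by adding to $Q_{j-1}$ the images of $v,e_1,\dots,e_j$ under both operators $(G\pm N_j)^{-1}$.

By (b), $N_j$ converges strongly to an operator $N$ which is the sum of a bounded diagonal operator and a series that converges in norm on both $H$ and $\CM_R$. Hence $N\CM_R\subseteq\CM_R$ and $G\pm N\ge0$. By (a),
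\[
\|(N-N_j)y\|\le\frac{\mu2^{-j}}{1+\|y\|},\qquad y\in Q_j .
\]
Taking $y=(G\pm N_j)^{-1}e_m$ and letting $j\to\infty$ shows that $G\pm N$ have dense range. They are therefore injective.

Finally, suppose that $v=(G+\varepsilon N)x$ for some sign $\varepsilon$. For $j$ with $(-1)^j=\varepsilon$, let $y=(G+\varepsilon N_j)^{-1}v$ and $\tau=\ip vy\ge j$. The Cauchy--Schwarz inequality for the form of $G+\varepsilon N$ gives
\[
\tau^2\le\ip xv\,\ip y{(G+\varepsilon N)y}\le\ip xv\,(\tau+\mu),
\]
which is false for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $\E S\le CR$ and $\PP(S\ge cA)>0$, and suppose that $\Sigma v=0$. By Lemma~\ref{lem:first}, $\Sigma\le CR$. Since $\ip x{\Sigma x}$ is unchanged when a multiple of $v$ is added to $x$, \eqref{eq:short} gives $\Sigma\le CR_v$. By Lemma~\ref{lem:first} and \eqref{eq:mono},
\[
\|v\|^2\ge\E\,q_{\Sigma,S}(v)\ge\PP(S\ge cA)\sqrt{c/C}\;q_{R_v,A}(v),
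\]
which contradicts Lemma~\ref{lem:test}.

(ii) Let $M=A^{1/2}R_vA^{1/2}$. By Lemma~\ref{lem:test} and \eqref{eq:q} there is a bounded $Z$ with $M^{1/4}Z=A^{1/2}$. In particular $M^{1/4}$ has dense range and is injective. From $M^{1/4}ZR_vZ^*M^{1/4}=M$ we obtain $ZR_vZ^*=M^{1/2}$. The bounded nonnegative operator $P=Z^*Z$ thus satisfies
\[
PR_vP=Z^*M^{1/2}Z=A .
\]
Put $\Sigma=\|P\|_\infty^2R_v$, whose kernel is spanned by $v$, and $T_1=P/\|P\|_\infty$, so that $T_1\Sigma T_1=A$. Apply Lemma~\ref{lem:split} to $G=(3\I-T_1)/2$, and define $T_2=G+N$, $T_3=G-N$ and $S_i=T_i\Sigma T_i$.

The operators $T_1,T_2,T_3$ are bounded and nonnegative, and their mean is $\I$. By \citet[Theorem 14]{masarotto2019}, these properties make any covariance $\Sigma$ a barycentre of the $T_i\Sigma T_i$; here it is the only one, since $A$ is injective. For $i=2,3$, if $S_ix=0$ then $T_ix$ is a multiple of $v$, and Lemma~\ref{lem:split} gives $x=0$. Lastly, $\CM_\Sigma\subseteq\CM_R$ and $T_1\CM_\Sigma=\CM_A$, so
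\[
\CM_{S_i}=T_i\CM_\Sigma\subseteq\CM_\Sigma+\CM_A+N\CM_R\subseteq\CM_R. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sobolev}]
As $a>d/2$, the spaces $\widetilde H^a(\Omega)$ and $H^a(\Omega)$ have bounded reproducing kernels, and both are dense in $L^2(\Omega)$. They are therefore the Cameron--Martin spaces of injective covariances $A\le R$. By duality, $\|R^{1/2}x\|=\|x\|_{H^{-a}(\R^d)}$, with $x$ extended by zero.

Split $v=\sum v_i$ into functions supported on disjoint sets, with $v_i$ vanishing outside the closed set $\{s:s+\Gamma_i\subseteq\Omega\}$. Choose $\phi_i\in C_c^\infty(\Gamma_i)$ with integral one and with vanishing moments of orders $1,\dots,\lceil a\rceil$, so that $|1-\hat\phi_i(\xi)|\le C|\xi|^a$. For $0<h\le1$ the function $z=\sum_iv_i*h^{-d}\phi_i(\cdot/h)$ belongs to $C_c^\infty(\Omega)$, and Plancherel's theorem gives
\[
\|v-z\|_{H^{-a}(\R^d)}\le C'h^a\|v\|,\qquad\|z\|_{H^a(\R^d)}\le C'h^{-a}\|v\| .
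\]
With $h^{2a}=t$ we obtain $K(t,v)\le2C'^2t\|v\|^2$ for $t\le1$. Hence $W(v)=\infty$ for all $v\ne0$, and Theorem~\ref{thm:main} applies. For the last assertion take $a=\min a_i$.
\end{proof}

\section{The sharp threshold in terms of eigenvalues}
In this section $(\varphi_k)$ is an orthonormal basis of $H$ and
\[
A=\sum_k\alpha_k\,\varphi_k\otimes\varphi_k,\qquad R=\sum_k\beta_k\,\varphi_k\otimes\varphi_k,
\]
where $0<\alpha_k\le\beta_k$ and both sequences are nonincreasing and summable. Only the bounds are diagonal; the covariances being averaged need not commute with them or with each other.

\begin{thm}\label{thm:series}
If \eqref{eq:series} holds, then every random covariance of type $(A,R)$ has an injective barycentre. If it fails, then some collection of three injective covariances, of type $(A,R)$, has a non-injective barycentre.
\end{thm}

\begin{thm}\label{thm:forced}
Suppose that \eqref{eq:series} fails and that $\inf_k\alpha_{k+1}/\alpha_k>0$. Then there are covariances $S_1,S_2$ with $A\le S_i\le R$ and the following property. For any covariances $X,Y$ with $\CM_X=\CM_{S_1}$ and $\CM_Y=\CM_{S_2}$, and any positive weights, the barycentre of $X$ and $Y$ has an infinite-dimensional kernel.
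\end{thm}

For example, let $\alpha_k=k^{-a}$ and $\beta_k=k^{-a}\log^pk$ for large $k$, where $a>1$ and $p\ge0$. The terms of \eqref{eq:series} are of order $k^{-1}\log^{-p/4}k$, so the conjecture holds for all covariances between $A$ and $R$ if and only if $p\le4$. The threshold is the same for $\alpha_k=e^{-k}$ and $\beta_k=k^pe^{-k}$. Theorem~\ref{thm:forced} also shows that Corollary~\ref{cor:sobolev} is sharp in the Sobolev scale. Take the Fourier basis on $(0,1)$, with $\alpha_k=k^{-2a'}$ and $\beta_k=k^{-2a}$: the corollary becomes false if $\widetilde H^a$ is replaced by $\widetilde H^{a'}$ for any $a'>a$.

Both proofs use a condensed form of the series. Fix $\theta\in(0,1)$ and, for $j\ge0$, put
\[
s_j=\theta^j\alpha_1,\qquad k_j=\min\{k:\alpha_k<s_j\},\qquad b_j=\beta_{k_j},\qquad\omega_j=(s_j/b_j)^{1/4}.
\]
The series in \eqref{eq:series} equals $\int_0^{\alpha_1}b(s)^{-1/4}\,\mathrm d(s^{1/4})$, where $b(s)=\beta_{k+1}$ for $\alpha_{k+1}<s\le\alpha_k$. The function $b$ is nondecreasing and $b(s_j)=b_j$. The integral over $[s_{j+1},s_j]$ therefore lies between $(1-\theta^{1/4})\omega_j$ and $(\theta^{-1/4}-1)\omega_{j+1}$, and \eqref{eq:series} is equivalent to $\sum\omega_j=\infty$.

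\begin{proof}[Proof of Theorem~\ref{thm:series}]
Take $\theta=1/2$. With $v_k=\ip v{\varphi_k}$, minimising coordinatewise gives
\begin{equation}\label{eq:Kdiag}
K(t,v)=\sum_kv_k^2\,\frac{\beta_kt^2}{\alpha_k\beta_k+t^2}.
\end{equation}

Suppose that $\sum\omega_j=\infty$ and let $v\ne0$. Put $t_j=(s_jb_j)^{1/2}$, so that $t_j-t_{j+1}\ge t_j/4$. By \eqref{eq:Kdiag},
\[
K(t_j,v)\le b_jm_j,\qquad\text{where}\quad m_j=\sum_kv_k^2\min\Big(\frac{\beta_k}{b_j},\frac{s_j}{\alpha_k}\Big).
\]
Hence the integral of $1/K(t,v)$ over $[t_{j+1},t_j]$ is at least $\omega_j^2/(4m_j)$.

Group the indices $j$ according to the interval $(2^{-i-1},2^{-i}]$, $i\in\mathbb Z$, that contains $b_j$, and let $J$ consist of the smallest index of each group. If $j'$ is in the group of $j\in J$, then $\omega_{j'}\le2^{(1+j-j')/4}\omega_j$. Thus $\sum_{j\in J}\omega_j=\infty$. Now fix $k$. The sum of $s_j/\alpha_k$ over those $j$ with $s_j\le\alpha_k$ is at most $2$. All other $j$ have $b_j\ge\beta_k$, and the sum of $\beta_k/b_j$ over those in $J$ is at most $3$, since $J$ has at most one index for each dyadic interval. So $\sum_{j\in J}m_j\le5\|v\|^2$, and
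\[
\infty=\Big(\sum_{j\in J}\omega_j\Big)^2\le5\|v\|^2\sum_{j\in J}\frac{\omega_j^2}{m_j}.
\]
Therefore $W(v)=\infty$, and Theorem~\ref{thm:main}(i) applies.

Suppose instead that $\sum\omega_j<\infty$. Define $v\in H$ by $v_k^2=\sum_{j:k_j=k}(\omega_j+\omega_{j+1})$, and put $c_k=(\alpha_k\beta_k)^{1/2}$. Consider any $j$ for which $k=k_j$ is smaller than $l=k_{j+1}$. Keeping only the terms $k$ and $l$ in \eqref{eq:Kdiag} gives $K(t,v)\ge\frac12\omega_{j+1}(t^2/\alpha_k+\beta_l)$ for $c_l\le t\le c_k$. Since $\alpha_k<2s_{j+1}$ and $\beta_l=b_{j+1}$,
\[
\int_{c_l}^{c_k}\frac{\mathrm dt}{K(t,v)}\le\frac\pi{\omega_{j+1}}\sqrt{\frac{\alpha_k}{\beta_l}}\le\pi\sqrt2\,\omega_{j+1}.
\]
These intervals cover $(0,c_{k_0}]$. Hence $W(v)<\infty$, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

For Theorem~\ref{thm:forced} we isolate a part of the kernel whose dimension is determined by the Cameron--Martin spaces. Let $X,Y$ be injective covariances. Call factorisations $X=L_1L_1^*$ and $Y=L_2L_2^*$ \emph{aligned} if $L_1,L_2$ have the same domain and $\Lambda=L_1^*L_2$ is self-adjoint and nonnegative. One such pair is $L_1=X^{1/2}$, $L_2=Y^{1/2}U$, where $U$ is the unitary polar factor of $Y^{1/2}X^{1/2}$. For any aligned pair $L_2^*XL_2=\Lambda^2$, so \eqref{eq:q} reads
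\begin{equation}\label{eq:aligned}
q_{X,Y}(x)=\|\Lambda^{-1/2}L_2^*x\|^2=\sup_\xi\big\{2\ip x{L_2\xi}-\ip{L_1\xi}{L_2\xi}\big\}.
\end{equation}
The space $V=\{x:q_{X,Y}(x)<\infty\}$ is complete for the norm $(\|x\|^2+q_{X,Y}(x))^{1/2}$, because $\Lambda^{-1/2}L_2^*$ is a closed operator.

\begin{lem}\label{lem:index}
Let $0<w<1$. For any aligned pair, the barycentre of $X,Y$ with weights $1-w,w$ is $\Sigma=LL^*$, where $L=(1-w)L_1+w L_2$. Moreover, $\dim(V\cap\ker\Sigma)$ equals the codimension of the closure of $\CM_X$ in $V$. This number depends only on the sets $\CM_X$ and $\CM_Y$.
\end{lem}
\begin{proof}
The first claim is the usual formula for the geodesic. By the triangle inequality $\Psi\ge w(1-w)\Pi^2(X,Y)$. This bound is attained at $LL^*$, since $\Pi(X,Y)=\|L_1-L_2\|_2$ and $\Pi(LL^*,L_iL_i^*)\le\|L-L_i\|_2$.

Let $q(\cdot,\cdot)$ be the bilinear form of $q_{X,Y}$ on $V$. If $z=L_1\xi$, then $L_2^*z=\Lambda\xi$. So $z\in V$, and $q(x,z)=\ip x{L_2\xi}$ for $x\in V$. Hence
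\[
(1-w)\ip xz+w\,q(x,z)=\ip x{L\xi}.
\]
The left-hand side is an equivalent inner product on $V$, in which the orthogonal complement of $\CM_X$ is $V\cap\ker L^*=V\cap\ker\Sigma$. By \eqref{eq:mono}, replacing $X,Y$ by covariances with the same Cameron--Martin spaces changes neither $V$ nor its topology.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forced}]
The plan is to find a nonnegative band matrix $T_+$, whose inverse is also a band matrix, such that $T_+x=-x$ has a nonzero square-summable solution.

Choose $\theta\in(0,1)$ with $\alpha_{k+1}\ge\theta\alpha_k$ for all $k$. Then $s_{j+1}\le\alpha_{k_j}<s_j$, so the $k_j$ are distinct, and $\sum_j(\alpha_{k_j}/\beta_{k_j})^{1/4}\le\sum_j\omega_j<\infty$. For each $m\ge0$ consider the chain of indices $k_j$ with $j$ an odd multiple of $2^m$. The chains are disjoint. We construct $S_1,S_2$ on the closed span of each chain separately, and set $S_1=S_2=A$ on all unused coordinates.

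Fix a chain and relabel it by $i=1,2,\dots$. After finitely many terms are discarded, the numbers $\kappa_i=(\beta_i/\alpha_i)^{1/4}$ satisfy $\kappa_i\ge2$ and $\sum1/\kappa_i<\infty$. Also $\gamma=\sup_{|i-l|\le2}(\alpha_l/\alpha_i)^{1/2}$ is finite. Put $\eta=1/(40\gamma)$ and define $u_i>0$ by
\[
u_i^2=\frac1\eta\sum_{l:|l-i|\le2}\frac1{\kappa_l},\qquad\text{so that}\quad\sum_iu_i^2<\infty .
\]
Let $D$ be the symmetric tridiagonal matrix with zero diagonal and $D_{i,i+1}=1/(u_iu_{i+1})$. Let $F$ be obtained from $D$ by setting the odd rows to zero. Then $F^2=0$ and $F+F^\top=D$, so the five-diagonal matrices
\[
T_+=(\I+F)(\I+F^\top),\qquad T_-=(\I-F^\top)(\I-F)
\]
are inverse to each other. Being banded, all these matrices act on arbitrary sequences.

\emph{The bounds.} If $l$ and $l+1$ are both within distance $2$ of $i$, then $D_{l,l+1}\le\eta\kappa_i$. The entries in row $i$ of $T_\pm-\I$ are therefore at most $2\eta\kappa_i^2$ in absolute value, and those of $R^{-1/2}(T_\pm-\I)A^{1/2}$ are at most $2\eta\gamma$. Consequently, on the chain,
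\[
\|R^{-1/2}T_\pm A^{1/2}\|_\infty\le\sup_i\kappa_i^{-2}+10\eta\gamma\le\tfrac12 .
\]
It follows that the formulae
\[
L_1(\xi,\zeta)=A^{1/2}\xi+T_-A^{1/2}\zeta,\qquad L_2(\xi,\zeta)=T_+A^{1/2}\xi+A^{1/2}\zeta
\]
define Hilbert--Schmidt operators, and that $S_i=L_iL_i^*$ satisfy $A\le S_i\le R/16+R/4\le R$.

For finitely supported $(\xi,\zeta)$ the sequence $z=L_1(\xi,\zeta)$ is finitely supported and $L_2(\xi,\zeta)=T_+z$. As $T_+$ is symmetric and $\ip z{T_+z}=\|(\I+F^\top)z\|^2$, the pair $L_1,L_2$ is aligned, by continuity. So is the direct sum over all chains, with $L_1=L_2=A^{1/2}$ on the unused coordinates.

\emph{The kernel.} On the fixed chain define $y_0=0$, $y_1=1$ and
\[
y_{i+1}=2(-1)^iu_i^2\,y_i-y_{i-1},\qquad i\ge1 .
\]
Then $\max(|y_{i+1}|,|y_i|)\le(1+2u_i^2)\max(|y_i|,|y_{i-1}|)$, so $y$ is bounded. Hence $x_i=u_iy_i$ defines a nonzero $x\in H$, and $(Dx)_i=2(-1)^ix_i$. With $\tilde x_i=(-1)^ix_i$ this says that
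\[
(\I+F^\top)x=\tilde x=-(\I-F)x,\qquad\text{whence}\qquad T_+x=-x .
\]
For finitely supported $z$ we obtain $\ip x{z+T_+z}=0$, so $(L_1+L_2)^*x=0$. We also obtain
\[
2\ip x{T_+z}-\ip z{T_+z}=2\ip{\tilde x}{(\I+F^\top)z}-\|(\I+F^\top)z\|^2\le\|x\|^2 .
\]
The other blocks contribute nonpositive terms to the supremum in \eqref{eq:aligned}, so $q_{S_1,S_2}(x)\le\|x\|^2$.

Each chain thus provides a nonzero vector in $V\cap\ker\Sigma$, where $\Sigma$ is the equally weighted barycentre of $S_1$ and $S_2$. These vectors have disjoint supports, so $\dim(V\cap\ker\Sigma)=\infty$. By Lemma~\ref{lem:index} the same holds for all positive weights and all covariances with the same Cameron--Martin spaces.
\end{proof}

\end{document}
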